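# NON-KKT ACCUMULATION POINTS OF A NONMONOTONIC TRUST REGION METHOD WITH BFGS UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhu proved that the accumulation points of their nonmonotonic trust region method are Karush-Kuhn-Tucker (KKT) points, assuming among other things that the inverses of the quasi-Newton matrices are bounded. We show that this assumption cannot be removed, even for the method as they implemented it, with double dogleg steps and Powell's damped BFGS update. For their parameter values we construct a polynomial in two variables on which, from the identity matrix and an open set of starting points, the iterates accumulate both at nondegenerate global minimizers and at nonstationary points, while the matrices stay bounded. Smooth examples with nonstationary accumulation points exist for all parameter values and every positive memory.

In the other direction, for bounded iterates, linear constraints and damped updates, no assumption on the matrices is needed if the objective is convex or there is one degree of freedom. Two further examples show that the result for one degree of freedom needs both the linearity of the constraints and the damping, and that the convex result needs the damping.

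## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are twice continuously differentiable. Write $g=\nabla f$ and $A=\nabla c$. When $A$ has full column rank, let $A=YR$, where $(Y\ Z)$ is orthogonal and $R$ is upper triangular. The problem has $t=n-m$ degrees of freedom, its reduced gradient is $\tilde g=Z^Tg$, and its KKT points are the zeros of

$$\chi(x)=\|c(x)\|+\|\tilde g(x)\|.$$

A subscript $k$ denotes evaluation at the iterate $x_k$.

Grippo, Lampariello and Lucidi [6] proposed comparing a trial value with the largest of the last $M+1$ function values. Deng, Xiao and Zhou [4] brought this rule to trust region methods. Zhang and Zhu [18] extended it to (1), using BFGS approximations $B_k$ of the reduced Hessian. Their global analysis rests on two assumptions.

**ASSUMPTION H1.** The iterates lie in a compact set on which $A$ has full column rank, and the $B_k$ are positive definite and bounded.

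**ASSUMPTION H2.** The inverses $B_k^{-1}$ are bounded.

Theorem 3.1 of [18] gives $\liminf\chi_k=0$ under H1. Theorem 3.2 of [18] adds H2 and concludes that every accumulation point at which $\tilde g$ is continuous is a KKT point.

Monotonic trust region methods for unconstrained problems need nothing like H2 to obtain $g_k\to0$ [2, Chapter 6]. For the maximum rule, hypotheses of this kind have persisted. Ahookhosh and Ghaderi [1] assume that the step is bounded by a multiple of the gradient. Qian and Pan [14] and Liu, Mordukhovich and Shen [8] work with conditions that force the steps to zero. Toint [15] and Ulbrich [16] instead change the acceptance test, by accumulating predicted reductions and by averaging past values, respectively. It is natural to hope that H2 is only a convenience of proof, at least when $B_k$ really comes from the BFGS formula.

We show that it is not. The following examples all satisfy H1, and their matrices are generated by the algorithm.

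* With two degrees of freedom, a linear constraint and the damped update, a non-KKT accumulation point can occur for all parameter values, every $M\ge1$ and every $B_0$ (Theorem 5.1).
* With the radius factors used in [18], this happens on a polynomial, for $B_0=I$ and an open set of starting points. The iterates come arbitrarily close to nondegenerate global minimizers and leave them each time (Theorem 5.2).
* With one degree of freedom and a nonlinear constraint, an *infeasible* accumulation point can occur for all parameter values and every $M\ge1$ (Theorem 4.1).

We also identify two cases in which the theorem of [18] can be improved. For bounded iterates, linear constraints and the damped update, $\chi_k\to0$ if $t=1$ or $f$ is convex (Theorems 3.1 and 3.2). No bound on $B_k$ or $B_k^{-1}$ is assumed. Both results fail for the undamped update when $M\ge2$ and the radius factors are those of [18] (Theorem 4.2). Thus damping matters even on strictly convex problems, where positive definiteness does not require it.

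The closest earlier example known to us is Yuan's [17]. It separates $\liminf$ from $\lim$ for a monotonic trust region method that accepts any decrease, whereas our examples allow every acceptance threshold in $(0,1)$. Prescribing a quasi-Newton trajectory and then fitting a function to it goes back to line search examples such as those of Powell [13], Mascarenhas [9] and Dai [3]. Our convex result adapts Powell's trace and determinant argument [11] and his treatment of linearly growing matrices [10]. Liu, Han and Sun [7] studied BFGS on convex functions with a nonmonotonic line search, but their search enforces a curvature condition, which is not available here.

Section 2 recalls the algorithm, and Section 3 proves the convergence theorems. Sections 4 and 5 give the examples with one and two degrees of freedom. All norms are Euclidean.

## 2. Algorithm

The parameters are thresholds $\bar\eta,\eta_1,\eta_2\in(0,1)$ with $\eta_1<\eta_2$, factors $0<\gamma_1<1<\gamma_2$, radii $0<\delta_0<\delta_{\max}$, a number $\rho>0$, positive initial weights $r_i$, and an integer $M\ge1$. The nonmonotonic experiments in [18] use $\gamma_1=1/2$, $\gamma_2=2$ and $M=4$ or $8$.

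We set the stopping tolerance to zero, as in the analysis of [18]. With a positive tolerance each of our examples would stop, since $\liminf\chi_k=0$.

Given $x_k$ with $\chi_k>0$, a positive definite $B_k$ and a radius $\delta$, an iteration proceeds as follows.

**Step 1.** Compute $\lambda_k=R_k^{-1}Y_k^Tg_k$. Replace each weight satisfying $r_i<|\lambda_{k,i}|+\rho$ by $\max\{r_i,|\lambda_{k,i}|\}+\rho$. Put $\phi=f+\sum r_i|c_i|$.

**Step 2.** Compute the double dogleg step $p^z$ [5]. It is zero if $\tilde g_k=0$. Otherwise let

$$p_N=-B_k^{-1}\tilde g_k,\qquad p_C=-\frac{\|\tilde g_k\|^2}{\tilde g_k^TB_k\tilde g_k}\tilde g_k,\qquad p_I=\Big(0.2+\frac{0.8\|\tilde g_k\|^4}{(\tilde g_k^TB_k\tilde g_k)(\tilde g_k^TB_k^{-1}\tilde g_k)}\Big)p_N .$$

These satisfy $\|p_C\|\le\|p_I\|\le\|p_N\|$. Take the *Newton step* $p^z=p_N$ if $\|p_N\|\le\delta$. If not, take the point of norm $\delta$ on the polygonal path $0,p_C,p_I,p_N$.

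**Step 3.** Put $u_k=-R_k^{-T}c_k$ and $\alpha=\min\{1,\delta/\|u_k\|\}$, with $\alpha=1$ if $u_k=0$. The trial step and predicted reduction are

$$p=Z_kp^z+\alpha Y_ku_k,\qquad \Delta\psi=-g_k^Tp-\tfrac12(p^z)^TB_kp^z+\alpha\sum r_i|c_i(x_k)|.$$

**Step 4.** Form

$$\theta=\frac{\phi(x_k)-\phi(x_k+p)}{\Delta\psi},\qquad \bar\theta=\frac{\max_{0\le j\le\min\{k,M\}}\phi(x_{k-j})-\phi(x_k+p)}{\Delta\psi}.$$

Accept $x_{k+1}=x_k+p$ if $\bar\theta\ge\bar\eta$. Otherwise a second-order correction may be tried. If no point is accepted, replace $\delta$ by $\gamma_1\delta$ and return to Step 2.

**Step 5.** The next iteration begins with radius $\min\{\gamma_2\delta,\delta_{\max}\}$ if $\theta\ge\eta_2$, with $\delta$ if $\eta_1<\theta<\eta_2$, and with $\gamma_1\delta$ otherwise.

**Step 6.** Let $s=Z_{k+1}^T(x_{k+1}-x_k)$ and $y=Z_{k+1}^T(g_{k+1}-g_k+A_k\lambda_k)$. Keep the matrix if $s=0$. Otherwise set

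$$B_{k+1}=B_k-\frac{B_kss^TB_k}{s^TB_ks}+\frac{ww^T}{w^Ts},\qquad w=\vartheta y+(1-\vartheta)B_ks, \tag{2}$$

where $\vartheta=1$ if $y^Ts\ge0.2\,s^TB_ks$, and $\vartheta=0.8\,s^TB_ks/(s^TB_ks-y^Ts)$ otherwise.

Formula (2) is Powell's damped update [12], as implemented in [18, Section 5]. It is used unless we specify the *undamped* update, in which $\vartheta=1$ always. The correction in Step 4 will play no role: it vanishes for linear constraints, and no trial step is rejected in our examples. We write $\delta_k,\Delta\psi_k,\theta_k,s_k,y_k$ for the quantities belonging to the accepted step.

**PROPERTY 2.1** ([18, (18) and (43)]). Every trial step satisfies

$$\Delta\psi\ge\tfrac12\|\tilde g_k\|\min\{\delta,\|\tilde g_k\|/\|B_k\|\}+\rho\alpha\|c_k\|. \tag{3}$$

**PROPERTY 2.2.** If $c_k=0$, then

$$\Delta\psi\ge-\tfrac12\tilde g_k^Tp^z\ge\tfrac12(p^z)^TB_kp^z. \tag{4}$$

Indeed, the convex set $\{p:p^TB_kp+\tilde g_k^Tp\le0\}$ contains $0$, $p_C$ and $p_N$, and hence the whole dogleg path.

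**PROPERTY 2.3.** The damped update preserves positive definiteness, and the BFGS determinant formula gives

$$\frac{\det B_{k+1}}{\det B_k}=\frac{w^Ts}{s^TB_ks}=\max\Big\{\frac{y^Ts}{s^TB_ks},\frac15\Big\}. \tag{5}$$

For $t=2$, with $s^\perp$ denoting $s$ rotated through a right angle,

$$B-\frac{Bss^TB}{s^TBs}=\frac{\det B}{s^TBs}\,s^\perp(s^\perp)^T. \tag{6}$$

## 3. Global convergence

In this section H1 and H2 are replaced by the following condition.

**ASSUMPTION L.** The function $c$ is affine, $A$ has full column rank, and $Y,Z,R$ are fixed. The sequence $\{x_k\}$ is infinite and bounded.

All trial points then lie in a ball. Let $G,L>0$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on it, and put $\eta_*=\max\{\bar\eta,\eta_2\}$. A trial with $\theta\ge\eta_*$ is accepted and falls under the first case of Step 5.

**LEMMA 3.1.** *Under Assumption* L, *every trial step satisfies*

$$\theta\ge1-L\delta^2/\Delta\psi, \tag{7}$$

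*and $c_k=0$ for all large $k$.*

PROOF. Since $c(x_k+p)=(1-\alpha)c_k$, the actual reduction minus the predicted one equals

$$f_k+g_k^Tp-f(x_k+p)+\tfrac12(p^z)^TB_kp^z\ge-\tfrac12L\|p\|^2\ge-L\delta^2 .$$

This proves (7).

Once a step with $\alpha=1$ is accepted, all later iterates are feasible. Suppose this never happens. Then $\|u_{k+1}\|=\|u_k\|-\delta_k>0$, so $\delta_k\to0$. For the trial radii $\delta_k$ and $\delta_k/\gamma_1$ we have $\alpha\|u_k\|\ge\delta_k$. Hence (3) gives $\Delta\psi\ge\rho\delta_k/\|R^{-1}\|$, and (7) gives $\theta\ge\eta_*$ for large $k$. No trial is then rejected, because the last rejected radius would be $\delta_k/\gamma_1$. So $\delta_k$ is eventually nondecreasing, a contradiction. ∎

We may now restrict $f$ to the feasible set, use the coordinates given by $Z$, and drop the tildes. For $k\ge k_0$, say, the step is $s_k$, we have $y_k=g_{k+1}-g_k$, and

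$$f_{k+1}\le F_k-\bar\eta\Delta\psi_k,\qquad F_k=\max_{0\le j\le M}f_{k-j}. \tag{8}$$

Thus $F_k$ decreases to a limit $F$, and among any $M+1$ consecutive values $f_k$ one is at least $F$.

For $\epsilon>0$ put $\kappa(\epsilon)=\min\{\epsilon,(1-\eta_*)\epsilon/(2L)\}$. By (3) and (7),

$$\|g_k\|\ge\epsilon\ \text{ and }\ \delta\le\frac{\kappa(\epsilon)}{1+\|B_k\|}\quad\Longrightarrow\quad\theta\ge\eta_*. \tag{9}$$

**THEOREM 3.1.** *Under Assumption* L, *if $t=1$, then $\chi_k\to0$.*

PROOF. By (5), $B_{k+1}=\max\{y_k/s_k,B_k/5\}$, so $B_k\le b:=\max\{L,B_{k_0}\}$ for $k\ge k_0$. Suppose that $|g_k|\ge2\epsilon>0$ infinitely often. Choose $\delta_*>0$ with

$$\gamma_2\delta_*\le\min\{\delta_{\max},\kappa(\epsilon)/(1+b)\},\qquad L\delta_*\gamma_2/(\gamma_2-1)\le\epsilon .$$

Start from an index with $|g_k|\ge2\epsilon$ and $\delta_k<\delta_*$. By induction using (9), the accepted radius is multiplied by $\gamma_2$ at each iteration until it first reaches $\delta_*$. The distance travelled meanwhile is at most $\delta_*\gamma_2/(\gamma_2-1)$, which keeps $|g|\ge\epsilon$. So there is an infinite set $K$ on which $|g_k|\ge\epsilon$ and $\delta_k\ge\delta_*$. By (3),

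$$\inf_{k\in K}\Delta\psi_k>0. \tag{10}$$

Put $E_k=|g_k|+\delta_{\max}B_k$. Since $s_k$ and $g_k$ have opposite signs,

$$B_{k+1}\ge y_k/s_k\ge(|g_k|-|g_{k+1}|)/|s_k|,$$

and so $|g_k|\le E_{k+1}$. Together with $B_k\le5B_{k+1}$, this gives $E_k\le6E_{k+1}$. Also, (4) implies $\Delta\psi_i\ge E_is_i^2/(4\delta_{\max})$. Therefore

$$s_i^2\le4\cdot6^M\delta_{\max}\epsilon^{-1}\Delta\psi_i\qquad(k\in K,\ k\le i\le k+M). \tag{11}$$

We finish with the backward induction of [6]. After shrinking $K$, there is a fixed $j\in\{1,\dots,M+1\}$ with $f_{k+j}\ge F$ for all $k\in K$. Then $f_{k+j}\to F$ along $K$. By (8), $\Delta\psi_{k+j-1}\to0$. By (11), $s_{k+j-1}\to0$, and hence $f_{k+j-1}\to F$. Repeating the argument gives $\Delta\psi_k\to0$ along $K$, contrary to (10). ∎

**THEOREM 3.2.** *Under Assumption* L, *if $f$ is convex, then every accumulation point solves* (1), *and $\chi_k\to0$.*

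PROOF. It suffices to show that $F\le f(z)$ for every feasible $z$. Suppose instead that $F-f(z)=2d>0$. Call $k$ *high* if $f_k\ge F-d$. By convexity and boundedness, there is an $\epsilon>0$ such that $\|g_k\|\ge d/\|x_k-z\|\ge\epsilon$ at every high index. Write $\kappa=\kappa(\epsilon)$.

*(i) The matrices grow at most linearly.* Convexity gives $\|y\|^2\le Ly^Ts$. With $\nu=\|B_ks\|^2/s^TB_ks$, the Cauchy-Schwarz inequality yields

$$\|w\|\le\vartheta\sqrt{Ly^Ts}+(1-\vartheta)\sqrt{\nu s^TB_ks}\le\sqrt{\vartheta L+(1-\vartheta)\nu}\,\sqrt{w^Ts}.$$

So (2) gives $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L$. Hence $1+\|B_k\|\le Ck$ for some constant $C$ and all $k\ge k_0$.

*(ii) The radii are at least $a/k$.* Choose $\delta_*>0$ with $G\delta_*\sum_{j=0}^M\gamma_2^j\le d$. If $\delta_k\le\delta_*$, then $k$ is high, because one of $f_k,\dots,f_{k+M}$ is at least $F$. Take

$$a=\min\{k_0\delta_{k_0},\ \gamma_1\delta_*,\ \gamma_1\kappa/C\},$$

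and suppose that $k>k_0$ is the first index with $\delta_k<a/k$. Then $k$ is high and $\delta_k/\gamma_1\le\min\{\delta_*,\kappa/(Ck)\}$. By (9), no trial was rejected at iteration $k$.

As $\delta_k<\delta_{k-1}$, Step 5 must have reduced the radius, so $\delta_{k-1}=\delta_k/\gamma_1$. But then $k-1$ is high, and (9) excludes this reduction. Thus $\delta_k\ge a/k$ for all $k\ge k_0$. By (3), there is an $a'>0$ such that

$$\Delta\psi_k\ge a'/k\quad\text{at every high index}. \tag{12}$$

*(iii) Large ascents to the reference level are rare.* Put $N=M+1$. For each large $i$, choose $k_i\in[iN,(i+1)N)$ with $f_{k_i+1}=F_{(i+1)N}$. By (8), $\bar\eta\Delta\psi_{k_i}\le F_{iN}-F_{(i+1)N}$, so

$$\sum_i\Delta\psi_{k_i}<\infty. \tag{13}$$

If $k=k_i$ is not high, convexity gives $y_k^Ts_k\ge g_{k+1}^Ts_k\ge f_{k+1}-f_k\ge d$. Then (4) and (5) give

$$\det B_{k+1}/\det B_k\ge d/(2\Delta\psi_k).$$

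Consider the numbers $\log(5\det B_{k+1}/\det B_k)$. They are nonnegative by (5), and by (i) their sum up to index $k$ is $O(k)$. By (13), they tend to infinity along those $k_i$ that are not high. Such $i$ must therefore have density zero.

The remaining $i$ have density one, so the sum of their reciprocals diverges. Now (12) contradicts (13). ∎

## 4. Examples with one degree of freedom

An unconstrained problem in $t$ variables becomes an instance of (1) if we add a variable $x^{(t+1)}$, impose $x^{(t+1)}=0$ and start at a feasible point. We use this convention from now on.

Replacing $f(x)$ by $\sigma^2f(x/\sigma)$, and multiplying $x_0$ and the radii by $\sigma$, multiplies the iterates by $\sigma$ and leaves all matrices and ratios unchanged. So we may normalize the radii in unconstrained examples.

**LEMMA 4.1.** *Let $\gamma_1\gamma_2^\ell\ge1$. As long as no trial is rejected and any two iterations with $\theta<\eta_2$ are separated by at least $\ell$ others, the radius stays at least $\gamma_1\delta_0$.*

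PROOF. One reduction takes a radius of at least $\delta_0$ to at least $\gamma_1\delta_0$. The next $\ell$ enlargements restore it to at least $\min\{\gamma_1\gamma_2^\ell\delta_0,\delta_{\max}\}\ge\delta_0$. ∎

**LEMMA 4.2.** *Let $C_i$ be compact subsets of a bounded set, with $\operatorname{dist}(C_i,C_j)\ge\kappa(i+1)^{-2}$ for some $\kappa>0$ and all $j\ne i$. Let $a_i$ be affine functions whose coefficients decay geometrically. Then some compactly supported $C^\infty$ function equals $a_i$ near $C_i$ for every $i$.*

PROOF. Mollification gives cutoffs $\omega_i$ that equal $1$ near $C_i$, are supported within distance $\kappa(i+1)^{-2}/3$ of it, and have derivatives of order $r$ of size $O((i+1)^{2r})$. Their supports are disjoint, and $\sum\omega_ia_i$ converges uniformly together with all its derivatives. ∎

The first example shows that Theorem 3.1 does not extend to nonlinear constraints.

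**THEOREM 4.1.** *For all parameter values, every $M\ge1$ and every $B_0>0$, there are a $C^\infty$ problem with $n=2$, $m=1$ and a starting point for which* H1 *holds and the iterates have an infeasible accumulation point. The damped and undamped updates coincide along this run.*

PROOF. Choose $\ell\ge1$ with $\gamma_1\gamma_2^\ell\ge1$, and put $S=\gamma_1\delta_0$. Let $\bar\xi_0=0$, and let the increments of $\bar\xi_k$ run periodically through

$$\sigma,\ 3\sigma,\ \dots,\ 3^\ell\sigma,\ -\sigma,\ -3\sigma,\ \dots,\ -3^\ell\sigma,\qquad\sigma=2S/(3^{\ell+1}-1).$$

The $2\ell+2$ values of $\bar\xi_k$ are distinct. The first $\ell+1$ lie in $[0,S/3)$ and the others in $(2S/3,S]$. For a large $J$ define

$$\xi_k=\bar\xi_k+\frac1{k+J},\qquad s_k=\xi_{k+1}-\xi_k,\qquad B_{k+1}=\frac{B_k}{1+s_{k+1}/s_k}.$$

Among any $\ell+1$ consecutive ratios $B_{k+1}/B_k$, one is close to $(1-3^{-\ell})^{-1}\le3/2$ and the rest are close to $1/4$. So all exceed $1/5$, and both $B_k$ and $h_k=\sum_{i\ge k}B_is_i^2$ decay geometrically.

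Let $r$ be the weight produced by Step 1 when the multiplier is zero. Congruences below are modulo $\ell+1$. Take a smooth function of $\xi$ that equals $0$ near $\bar\xi_k$ for $k\equiv0,1$, and $rS$ near the other $\bar\xi_k$. For $J$ large these neighbourhoods contain the corresponding $\xi_k$. By Lemma 4.2, add a smooth function that equals $h_k-B_ks_k(\xi-\xi_k)$ near each $\xi_k$. Call the sum $f(\xi)$.

The constraint is $c(\xi,\zeta)=\zeta-b(\xi)$, where $b$ is smooth, $b=0$ for $\xi\le2S/5$, and $b=S$ for $\xi\ge3S/5$. Its gradient never vanishes.

Start at $x_0=(\xi_0,S)$. We show by induction that the iterates are $x_k=(\xi_k,b(\xi_{k-1}))$ for $k\ge1$, with matrices $B_k$. At these points $Z_k$ and $Y_k$ are the coordinate directions and $\lambda_k=0$, so the weight stays at $r$. Moreover $|c_k|=S$ if $k\equiv0$, and $c_k=0$ otherwise.

If the radius is at least $S$, the tangential step is the Newton step $s_k$ and $\alpha=1$, so the trial point is $x_{k+1}$. Also $y_k=B_ks_k-B_{k+1}s_{k+1}=B_{k+1}s_k$, so the update gives $B_{k+1}$ without damping. Finally,

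$$\Delta\psi_k=\tfrac12B_ks_k^2+r|c_k|,\qquad \phi(x_k)=\begin{cases}h_k,&k\equiv1,\\ h_k+rS,&\text{otherwise.}\end{cases}$$

Hence $\theta_k\ge1$ for $k\not\equiv1$. For $k\equiv1$, comparison with $\phi(x_{k-1})$ gives $\bar\theta\ge1$. Every trial is accepted, and Lemma 4.1 keeps the radius at least $S$. This completes the induction. The iterates are bounded and $|c_k|=S$ infinitely often. ∎

The second example shows that Theorems 3.1 and 3.2 both need the damping.

**THEOREM 4.2.** *Let $M\ge2$ and $\gamma_1\gamma_2\ge1$. There are a strictly convex, coercive $C^2$ function of one variable and initial data $x_0,B_0$ for which the method with the undamped update satisfies* H1 *and has a nonstationary accumulation point.*

PROOF. Normalize $\gamma_1\delta_0=2$. For a large $J$ and $j\ge J$, put

$$\mu_j=j^{-2},\qquad P_j=1+\sum_{i\ge j}\mu_i,\qquad G_j=(1+P_j)/2.$$

Starting from $a_J=0$, define

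$$b_j=a_j+\frac{\mu_j(P_j-a_j)}{G_j+\mu_j},\qquad \nu_j=\mu_j\frac{P_{j+1}-b_j}{P_{j+1}-a_j},\qquad a_{j+1}=b_j+\frac{\nu_j(P_{j+1}-b_j)}{G_{j+1}+\nu_j}. \tag{14}$$

By induction, the gaps $b_j-a_j$ and $a_{j+1}-b_j$ lie in $(0,2\mu_j)$. So these points increase to a limit $a_\infty=O(1/J)$. Up to factors $1+O(1/J)$, both gaps equal $j^{-2}$, while $\mu_j-\nu_j$ equals $j^{-4}$ and $\nu_j-\mu_{j+1}$ equals $2j^{-3}$.

Set $g(a_j)=-\mu_j$, $g(b_j)=-\nu_j$ and $g(a_\infty)=0$. On each gap, interpolate by the cubic with zero end slopes. The mean slopes are positive and tend to zero, so $g$ is strictly increasing and $C^1$ on $[0,a_\infty]$. Extend it to $\Re$ with these properties, taking $g(x)=(1+x)/2$ for $x\ge1/5$. Let $f'=g$.

Take $x_0=P_J$ and $B_0=G_J/P_J$. The undamped update is the secant formula, so (14) says that Newton steps follow the route $P_j\to a_j\to b_j\to P_{j+1}$. The three reductions compare as follows.

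* At $P_j$, we have $\Delta\psi=\frac12+O(1/J)$, and the actual reduction is at least $\int_{1/5}^1g-O(1/J)=0.64-O(1/J)$. So $\theta>1$.
* At $a_j$, we have $\Delta\psi=\mu_j(b_j-a_j)/2$, and the actual reduction is at least $\nu_j(b_j-a_j)$. So $\theta>1$.
* At $b_j$, we have $\Delta\psi\le\mu_j\le f(P_j)-f(P_{j+1})$. Since $M\ge2$, this gives $\bar\theta\ge1$.

All steps are shorter than $2$, so by Lemma 4.1 the algorithm follows this route. The secant slopes are positive and bounded, and $P_j\to1$ with $f'(1)=1$. ∎

## 5. Examples with two degrees of freedom

In one variable, descending from a large gradient to a small one restores the size of $B_k$. This is the reason for Theorem 3.1. In two variables such a descent may restore only one eigenvalue. A long uphill step in the other eigendirection can then have an arbitrarily small predicted reduction.

The next lemma produces the small eigenvalue and brings the radius to its maximum.

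**LEMMA 5.1.** *Let $0<\|d\|<5\delta_{\max}/4$. Suppose that an iteration begins at $z_0$ with matrix $B$ and radius $\delta$, and put*

$$\epsilon_N=\frac4{5^N-1},\qquad q=-\epsilon_NBd,\qquad z_i=z_0+\frac{5^i-1}{5^N-1}\,d\quad(0\le i\le N).$$

*Assume that $\nabla f(z_i)=q$ for $i<N$, and that $f(z_{i+1})\le f(z_i)+q^T(z_{i+1}-z_i)$ for $i<N-1$.*

(a) *If $N$ is large in terms of $\delta$, $\|d\|$ and the parameters, the algorithm takes Newton steps through $z_1,\dots,z_{N-1}$. It then has radius $\delta_{\max}$ and tries the Newton step to $z_N$. The matrix at $z_i$, for $i<N$, is*

$$B^{(i)}=B-(1-5^{-i})\frac{Bdd^TB}{d^TBd}. \tag{15}$$

(b) *Let $N\to\infty$ with $d$ fixed. Suppose that $B$ tends to a positive definite matrix, and that $\nabla f(z_N)$ tends to a vector $g^\circ$ with $d^Tg^\circ<0$. If $z_N$ is accepted, then for large $N$ its matrix has determinant $5^{-N}\det B$ and equals*

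$$B-\frac{Bdd^TB}{d^TBd}+O(5^{-N}).$$

PROOF. When $y=0$, the update has $w=B_ks/5$. This gives (15) by induction. The Newton step at $z_i$ is $5^i\epsilon_Nd=z_{i+1}-z_i$, and it has $\theta\ge2$ for $i<N-1$.

The radius reaches $\delta_{\max}$ after a number of steps independent of $N$, and the lengths of those steps tend to zero. The longest step tends in length to $4\|d\|/5<\delta_{\max}$. So for large $N$ every step is interior to the trust region. This proves (a).

For the last step, $s\to4d/5$, the vector $B^{(N-1)}s=-q$ is $O(5^{-N})$, and $s^TB^{(N-1)}s$ is of exact order $5^{-N}$. Since $y^Ts$ has a negative limit, damping is active, and $\vartheta$ and $w$ are $O(5^{-N})$. Both rank-one terms in (2) are therefore $O(5^{-N})$. By (5), each of the $N$ updates divides the determinant by $5$. ∎

We call this sequence of steps a *run* from $z_0$ to $z_0+d$. All its points except the last lie in the first fifth of the segment.

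**THEOREM 5.1.** *For all parameter values, every $M\ge1$ and every positive definite $B_0$, there are a coercive $C^\infty$ function on $\Re^2$ and a starting point for which the method satisfies* H1 *and has a nonstationary accumulation point.*

PROOF. Normalize $\delta_{\max}=1$. Let $e=(1,0)^T$, $v=(0,1)^T$, and for $j\ge1$ put

$$\sigma_j=\frac1{100j},\qquad T_j=(-\tfrac18,\tfrac18+\sigma_j),\qquad P_j=(0,\sigma_j),\qquad Q_j=(1,\sigma_j).$$

We use four families of sets:

* $C_{4j}=[\frac34,\frac{11}{10}]\times\{\frac18+\sigma_j\}$;
* $C_{4j+1}$, the first fifth of the segment from $T_j$ to $P_j$;
* $C_{4j+2}=\{P_j\}$;
* $C_{4j+3}=\{Q_j\}$.

The unions of the four families have disjoint closures. Choose a smooth coercive function that equals $1$, $1$, $1-e^Tx$ and $0$, respectively, near these closures. To obtain $f$, add to it by Lemma 4.2 a function that equals

$$2^{-i}+q_i^T(x-\hat x_i)\quad\text{near }C_i,\qquad\text{where }\|q_i\|\le2^{-i-2}. \tag{16}$$

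Here $\hat x_i$ is the first iterate in $C_i$. The sets will be visited in order and no trial will be rejected. We may therefore choose the $q_i$ successively, since later choices do not affect earlier iterations. Start at $x_0=(1,\frac18+\sigma_1)$.

*Starting and ending a run.* Suppose that the algorithm arrives at $\hat x_i$ by a Newton step $s$ with matrix $B^-$. If the gradient there is $q$, then $y=B^-s+q$. The new matrix $B(q)$ is thus smooth near $q=0$, and $B(0)=B^-$. For a given $d$ and large $N$, the implicit function theorem solves

$$q=-\epsilon_NB(q)d$$

with $q=O(\epsilon_N)$. Taking this solution as $q_i$ starts a run whose initial matrix tends to $B^-$ as $N\to\infty$. At $x_0$ we simply take $q=-\epsilon_NB_0d$.

In the two runs below, the last step ends at the value $1+2^{-i-1}$. By (16), it reduces $f$ by at least $2^{-i-1}-\|q_i\|/4$, whereas $\Delta\psi\le\|q_i\|/2$. So it is accepted and the radius stays at $1$.

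Now suppose that the algorithm has reached a point of $C_{4j}$ whose first coordinate is at least $1$.

*(i) Run to $T_j$.* The displacement is parallel to $e$ and shorter than $5/4$, and the first fifth of the segment lies in $C_{4j}$. By (15), we can choose the number of steps so that the matrix $B^\circ$ used in the last step satisfies $e^TB^\circ e<1/2$. Fix this run.

*(ii) Run to $P_j$.* Here $d=(e-v)/8$. Let the number of steps $N$ tend to infinity. Take $q_{4j+2}=0$, so that $\nabla f(P_j)=-e$. By Lemma 5.1(b) and (6), the matrix $B_P$ at $P_j$ satisfies

$$\det B_P\to0,\qquad e^TB_Pe\to\beta\in(0,\tfrac12).$$

The limit $\beta$ is positive because $d$ is not parallel to $e$. Consequently $\kappa:=\det B_P/e^TB_Pe\to0$.

*(iii) Descend to $Q_j$.* At $P_j$ we have $\|p_C\|=1/e^TB_Pe>1$, so the step is $e$. Its predicted reduction is below $1$ and its actual reduction is above $1$. It is accepted and the radius stays at $1$. Put

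$$l=\tfrac18+\sigma_{j+1}-\sigma_j,\qquad\mu=\kappa l,\qquad q_{4j+3}=-\mu v.$$

Then $y=e-\mu v$ and $y^Ts=1$. There is no damping, and (6) gives the new matrix $B_Q=\kappa vv^T+yy^T$.

*(iv) Ascend to $C_{4j+4}$.* The vector $s'=l(v+\mu e)$ satisfies $B_Qs'=\mu v$, so it is the Newton step at $Q_j$. For large $N$ it is shorter than $1$ and ends at $(1+l\mu,\frac18+\sigma_{j+1})\in C_{4j+4}$. Its predicted reduction $l\mu/2$ tends to zero. The new function value lies below $f(P_j)$ by $2^{-4j-2}-2^{-4j-4}$, which is independent of $N$. Since $M\ge1$, the step is accepted for large $N$.

Fix $N$ so large that these statements and (16) hold, and repeat with $j+1$.

By taking the runs long enough we also ensure that $\|B_Q\|\le2$, and that the matrix changes by at most $1$ in norm on entering $C_{4j}$, $C_{4j+1}$ and $C_{4j+2}$. Within a run its norm does not increase, by (15). Hence $\|B_k\|\le\max\{\|B_0\|,2\}+3$ for all $k$, and H1 holds. Finally, $P_j\to0$, and $\nabla f(0)=-e$ by continuity. ∎

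The preceding example fits a function to one trajectory. We now construct a cycle that attracts an open set of trajectories and passes through nondegenerate minimizers.

Let $e_j$ be the unit vector at angle $2\pi j/3$, and let $v_j$ be $e_j$ rotated anticlockwise through a right angle. Then

$$e_{j\pm1}=-\tfrac12e_j\pm\tfrac{\sqrt3}2v_j .$$

The points $P_0=0$, $Q_j=P_j+e_j$ and $P_{j+1}=Q_j+2v_j$ have period three in $j$ and form a convex hexagon. Put $b=1/20$, and let $a>1$ solve

$$(a+b)^2/a=\tfrac83+2\sqrt3. \tag{17}$$

We prescribe the following data, with the last matrix written in the basis $(e_j,v_j)$:

$$\begin{aligned}
f(P_j)&=1,&\nabla f(P_j)&=-e_j,&\nabla^2f(P_j)&=v_jv_j^T,\\
f(Q_j)&=0,&\nabla f(Q_j)&=0,&\nabla^2f(Q_j)&=\begin{pmatrix}a&b\\b&1\end{pmatrix}.
\end{aligned}\tag{18}$$

For $\tau>0$, let $U_j$ be the open set of pairs $(x,B)$ with $B$ positive definite and $x=P_j+\epsilon e_{j-1}+\zeta v_{j-1}$, where

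$$\epsilon>0,\qquad|\zeta|<\tau\epsilon,\qquad\|B-e_{j-1}e_{j-1}^T\|<\tau,\qquad\epsilon^2/\tau^2<\det B<\tau^2\epsilon. \tag{19}$$

The upper bound on $\det B$ will force a long step away from $Q_j$. The lower bound will keep the subsequent update small.

**LEMMA 5.2.** *Let $\gamma_1=1/2$, $\gamma_2=2$ and $\delta_{\max}=2$. There is an absolute constant $\tau>0$ with the following property. Let $f$ be smooth, satisfy* (18), *and have third derivatives bounded by $1$ on the discs of radius $1/10$ about the six vertices. If an iteration begins in $U_j$ with radius $1$, then the next two trials are accepted. The first ends at $Q_j+O(\epsilon)$. After the second, the algorithm is in $U_{j+1}$ with radius $1$, and $\epsilon$ has been multiplied by at most $0.9$.*

PROOF. All implied constants are absolute, and $\tau$ is taken sufficiently small. Write $e=e_j$, $v=v_j$ and $D=\det B$. By (19), $\epsilon<\tau^4$ and $\epsilon^2<D<\epsilon$. Put $x-P_j=\xi_1e+\xi_2v$, so that

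$$\xi_1=\big(-\tfrac12+O(\tau)\big)\epsilon,\qquad\xi_2=\big(-\tfrac{\sqrt3}2+O(\tau)\big)\epsilon. \tag{20}$$

*The descent.* The gradient is $g=-e+\xi_2v+O(\epsilon^2)$, and $g^TBg=\frac14+O(\tau)$. Thus $\|p_C\|=4+O(\tau)$, and the step is

$$s=-g/\|g\|=e-\xi_2v+O(\epsilon^2).$$

The new point and gradient are

$$x'=Q_j+\xi_1e+O(\epsilon^2),\qquad g'=\xi_1(ae+bv)+O(\epsilon^2).$$

The actual reduction is $1+O(\epsilon)$ and the predicted one is $\frac78+O(\tau)$. So the step is accepted and the radius becomes $2$. Next,

$$y=(1+a\xi_1)e+(b\xi_1-\xi_2)v+O(\epsilon^2),\qquad y^Ts=1+O(\epsilon).$$

There is no damping. By (5) and (6),

$$B'=\frac{yy^T}{y^Ts}+\frac D{s^TBs}s^\perp(s^\perp)^T,\qquad\det B'=(4+O(\tau))D. \tag{21}$$

*The ascent.* The unit vector near $v$ that is orthogonal to $y$ is

$$\hat v=v-(b\xi_1-\xi_2)e+O(\epsilon^2).$$

By (21), the adjugate of $B'$ is $(\|y\|^2/y^Ts)\hat v\hat v^T+O(D)$. Also $\hat v^Tg'=b\xi_1+O(\epsilon^2)$ is negative and of exact order $\epsilon$. So the Newton step at $x'$ has direction $\hat v+O(D)$ and length of exact order $\epsilon/D>\tau^{-2}$.

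Since $g'^TB'g'=a^2\xi_1^2(1+O(\epsilon))$, the Cauchy step satisfies

$$p_C=O(\epsilon),\qquad e^Tp_C=-\frac{a^2+b^2}a\xi_1+O(\epsilon^2).$$

Thus $\|p_C\|<2<\|p_N\|/5\le\|p_I\|$, and the dogleg step is $s'=(1-\nu)p_C+\nu p_I$ with $\nu=O(D/\epsilon)$. Using $\|s'\|=2$, we obtain

$$s'=p_C+(2+O(\epsilon))\hat v+O(D).$$

In particular $e^Ts'=O(\epsilon)$, and hence $v^Ts'=2+O(\epsilon^2)$. Therefore

$$x''=x'+s'=P_{j+1}+\epsilon^+e+\zeta^+v,\qquad\zeta^+=O(\epsilon^2),$$

where, by (17) and (20),

$$\epsilon^+=\Big(1-\frac{(a+b)^2}a\Big)\xi_1+2\xi_2+O(D)=\big(\tfrac56+O(\tau)\big)\epsilon. \tag{22}$$

Now $f(x)=1+(\frac12+O(\tau))\epsilon$ and $f(x'')=1+(\frac5{12}+O(\tau))\epsilon$. Consequently

$$\Delta\psi\le-g'^Ts'=\big(\tfrac1{20}+O(\tau)\big)\epsilon<\big(\tfrac1{12}+O(\tau)\big)\epsilon=f(x)-f(x'').$$

Since $M\ge1$, we have $\bar\theta>1$, and the step is accepted. As $\theta<0$, the radius returns to $1$.

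*The second update.* We have $y^Ts'=O(\epsilon)$. By (21), $B's'=O(\epsilon)$ and $s'^TB's'=(16+O(\tau))D$. The gradient difference is $y'=-e_{j+1}+O(\epsilon)$, so $y'^Ts'=-\sqrt3+O(\epsilon)$.

Damping is therefore active, with $\vartheta=O(D)$ and $w=O(\epsilon)$. Both rank-one terms in (2) are $O(\epsilon^2/D)=O(\tau^2)$. Hence

$$B''=ee^T+O(\tau^2),\qquad\det B''=\big(\tfrac45+O(\tau)\big)D. \tag{23}$$

By (22) and (23), the quotients $D/\epsilon$ and $\epsilon^2/D$ are multiplied by $\frac{24}{25}+O(\tau)$ and $\frac{125}{144}+O(\tau)$, respectively. Both factors are below $1$. Thus all the inequalities in (19) hold at index $j+1$. ∎

**THEOREM 5.2.** *Let $\gamma_1=1/2$ and $\gamma_2=2$, and let $M\ge1$ and the other parameters be arbitrary. There are a coercive polynomial $f$ on $\Re^2$ with exactly three global minimizers, all having positive definite Hessians, and a point $z_0$ with the following property. For every $(x_0,B_0)$ in a neighbourhood of $(z_0,I)$, the method satisfies* H1 *and has exactly six accumulation points: the three global minimizers and three nonstationary points.*

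PROOF. Normalize $\delta_{\max}=2$ and fix $\tau$ as in Lemma 5.2. We first construct a smooth function that leads the algorithm from $B_0=I$ into $U_0$.

In Lemma 5.1 take

$$B=I,\qquad d=v_{-1},\qquad z_N=P_0+\epsilon e_{-1},\qquad\epsilon=5^{-2N/3}.$$

For large $N$, the points $z_0,\dots,z_{N-1}$ lie near the middle of the side $Q_{-1}P_0$, outside the six closed discs of Lemma 5.2. A partition of unity gives a smooth function $\hat f$ such that:

* on each disc, $\hat f$ is the quadratic determined by (18);
* $\nabla\hat f(z_i)=-\epsilon_Nd$ for $i<N$;
* $\hat f(z_i)=N-i$ for $i\le N-2$, and $\hat f(z_{N-1})=1/2$;
* $\hat f>0$ except at the $Q_j$.

For large $N$, Lemma 5.1(a) applies. The last step raises the function value from $1/2$ to $1+O(\epsilon)$. The reference value is at least $2$ and the predicted reduction tends to zero. So this step is accepted and the radius becomes $1$.

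Since $d^T\nabla\hat f(P_0)=-\sqrt3/2$, Lemma 5.1(b) shows that the matrix at $z_N$ is $e_{-1}e_{-1}^T+O(5^{-N})$, with determinant $D=5^{-N}$. Both $D/\epsilon$ and $\epsilon^2/D$ equal $5^{-N/3}$. We may therefore fix $N$ so that the algorithm enters $U_0$.

We now replace $\hat f$ by a polynomial. Let $E$ consist of the six vertices and $z_0,\dots,z_N$. Choose $r$ so that $E$ and the six discs lie in $\{\|x\|\le r/2\}$.

By the Weierstrass theorem, polynomials approximate $\hat f$ in the $C^3$ norm on $\{\|x\|\le2r\}$. After a correspondingly small correction from a fixed Hermite interpolation basis, they also match $\hat f$ to second order on $E$. A sufficiently close approximation has third derivatives bounded by $1/2$ on the six discs. It is also positive on $\{\|x\|\le2r\}$ except at the $Q_j$, because the Hessians there are positive definite.

To this approximation add

$$(\|x\|/r)^{2K}\prod_{p\in E}\|x-p\|^4 .$$

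This polynomial is nonnegative and does not change the data on $E$. As the integer $K$ grows, it tends to zero in $C^3$ on $\{\|x\|\le r/2\}$ and dominates the approximation on $\{\|x\|\ge2r\}$. For large $K$, the sum $f$ is coercive, has exactly the $Q_j$ as its global minimizers, and satisfies the hypotheses of Lemma 5.2.

The first $N$ iterations from $(z_0,I)$ are the same for $f$ and $\hat f$. They are interior Newton steps, their ratio tests hold strictly, and the update (2) is continuous. Hence all nearby initial data also reach the open set $U_0$ with radius $1$.

From then on Lemma 5.2 applies repeatedly. The matrices remain bounded, and

$$x_{N+2j}-P_j\to0,\qquad x_{N+2j+1}-Q_j\to0 .$$

Since $\|\nabla f(P_j)\|=1$, the proof is complete. ∎
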